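# PARTIALLY RELAXED STRONG MONOTONICITY AND COCOERCIVITY ON NONCONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative methods for variational inequalities on prox-regular sets are often analyzed under $\mu$-partially relaxed strong monotonicity, a consequence of $\frac1{4\mu}$-cocoercivity. We determine the uniformly prox-regular sets in $\mathbb R^n$ on which these two conditions are equivalent for set-valued mappings. They are the wedged sets having an explicit reflection property, and they need not be convex. If the equivalence holds on a closed domain with $C^1$ boundary, then for $n\ge3$ the domain is a convex set with disjoint round balls removed, and for $n=2$ each bounded hole has constant width. Conversely, finitely many such holes may be cut from a convex domain, provided they are far enough from each other and from its boundary. For compact connected $C^1$ domains we also characterize when cocoercivity follows with a loss depending only on the domain.

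## 1. Introduction

Convergence proofs for variational inequalities usually rest on some strengthening of monotonicity. On convex sets a standard choice is cocoercivity, see Zhu and Marcotte [11]. Many proofs use it only through the inequality
$$\langle Tu-Tv,\ w-v\rangle\ \ge\ -\mu\|w-u\|^2,\qquad u,v,w\in K,$$
which holds whenever $T$ is $\frac1{4\mu}$-cocoercive; see, for example, Svaiter [8]. Taken as a hypothesis, this inequality is called partially relaxed (strong) monotonicity, and it is presented as more general than cocoercivity, see Verma [9].

The hypothesis has since been carried over to nonconvex constraints. Kazmi, Khan and Shahzad [5] impose a set-valued form of it on a uniformly prox-regular set in order to analyze a two-step algorithm. Ansari and Balooee [1] use partially relaxed monotonicity for predictor-corrector methods on such sets. The constant $\mu$ matters in this theory, since it enters the bound on the step sizes.

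When $K$ is the whole space, minimization over $w$ gives back cocoercivity. In [5], however, $w$ ranges only over $K$, so the strength of the hypothesis depends on the shape of $K$. This leads to the following question: *on which sets is partially relaxed strong monotonicity really weaker than cocoercivity?* The closest earlier idea known to us is the passage from local to global cocoercivity along segments of a convex set, as in Wachsmuth and Wachsmuth [10]. The convex case of our question yields to that idea and may be folklore. We know of no earlier answer for nonconvex sets.

In this paper we answer the question for all uniformly prox-regular subsets of $\mathbb R^n$ (Theorem 3.1). For compact connected $C^1$ domains, we decide when cocoercivity survives with a smaller uniform constant (Theorem 3.2). We then show that, for $C^1$ domains, exact equivalence forces the bounded holes to be balls if $n\ge3$ and bodies of constant width if $n=2$, and that all these shapes occur (Theorems 3.3 and 3.4). Finally, we show that a smooth simply connected plane domain can carry a Lipschitz partially relaxed strongly monotone mapping which is not cocoercive with any positive constant (Theorem 3.5).

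## 2. Preliminaries

Unless otherwise stated, $K$ is a nonempty closed subset of $\mathbb R^n$. Its distance function is $d_K$, and its proximal normal cone at $z$ is $N^P(K;z)$. Set-valued mappings have nonempty values and need not be continuous.

**Definition 2.1.** The set $K$ is said to be

(i) *uniformly $r$-prox-regular*, where $r\in(0,\infty]$, if $\langle\xi,x-z\rangle\le\frac1{2r}\|x-z\|^2$ for all $x,z\in K$ and all unit vectors $\xi\in N^P(K;z)$;

(ii) *wedged* if for every $z\in K$ there are $q\in\mathbb R^n$ and $\delta>0$ such that $u+tq'\in K$ whenever $u\in K$, $\|u-z\|\le\delta$, $\|q'-q\|\le\delta$ and $0\le t\le\delta$;

(iii) a *$C^1$ domain* if $K=\{s\le0\}$, where $s\in C^1(\mathbb R^n)$ and $\nabla s\ne0$ on $\{s=0\}$. In this case $\xi_x$ denotes the outer unit normal at $x\in\partial K$.

We recall the following facts, see [3, 4, 7].

**Lemma 2.1.** *The set $K$ is wedged if and only if none of its Clarke normal cones contains a line. Equivalently, near each boundary point it is the epigraph of a Lipschitz function in suitable coordinates. For a uniformly prox-regular set, the Clarke and proximal normal cones coincide.*

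In particular, a wedged set is the closure of its interior, and its boundary has measure zero.

**Definition 2.2.** Let $\mu>0$ and $c\ge0$. A set-valued mapping $T$ on $K$ is said to be

(i) *$\mu$-partially relaxed strongly monotone* (in short, $\mu$-PRM) if
$$\langle g,w-v\rangle\ge-\mu\|w-u\|^2,\qquad\forall u,v,w\in K,\ g\in T(u)-T(v);\tag{2.1}$$

(ii) *$c$-cocoercive* if $\langle g,u-v\rangle\ge c\|g\|^2$ for all $u,v\in K$ and $g\in T(u)-T(v)$.

The mixed monotonicity condition of [5, Definition 2.4(ii)] is (2.1) for $T(u)=N(A(u),B(u))$. Taking $w=u$ shows that PRM mappings are monotone. We may therefore define
$$\kappa(K)=\max\Big\{\kappa\in[0,1]:\ \text{every $\mu$-PRM mapping on $K$ is $\tfrac{\kappa}{4\mu}$-cocoercive}\Big\}.$$
Multiplying $T$ by a constant shows that $\kappa(K)$ does not depend on $\mu$. From now on, PRM without a prefix means $\frac14$-PRM.

**Definition 2.3.** A *gap* of $K$ is a pair $(u,v)$ of distinct points of $K$ such that the open segment joining them misses $K$. Its length $\|u-v\|$ is denoted by $\ell$.

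(i) $K$ has the *reflection property* if, for every gap $(u,v)$ and every unit vector $\omega$, at least one of the points
$$v+\ell\omega,\qquad u-\ell\omega$$
belongs to $K$. These two points are symmetric about the midpoint of the gap.

(ii) The *twist* $\tau(K)\in[0,1]$ of a $C^1$ domain is the supremum of $0$ and the numbers
$$\min\{\langle h,\xi_u\rangle,\ -\langle h,\xi_v\rangle\},$$
where $(u,v)$ is a gap and $h$ is a unit vector orthogonal to $u-v$.

We also use the following classical results; see [2] for (i)–(iii) and [6] for (iv).

**Lemma 2.2.** (i) (Kirszbraun) *A nonexpansive mapping $K\to\mathbb R^n$ has a nonexpansive extension to $\mathbb R^n$.*

(ii) (Bunt–Motzkin) *If a closed subset of $\mathbb R^n$ is not convex, then some point has two nearest points in it.*

(iii) (Baillon–Haddad) *An $L$-Lipschitz gradient of a convex function on $\mathbb R^n$ is $\frac1L$-cocoercive.*

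(iv) *A convex body of constant width $D$ has diameter $D$. Each chord orthogonal to a supporting hyperplane at one of its ends has length $D$.*

**Lemma 2.3.** *Put $R=I-2T$. Then $T$ is PRM if and only if*
$$\|e\|^2\le\|u-v\|^2+d_K(v+e)^2,\qquad\forall u,v\in K,\ e\in R(u)-R(v).\tag{2.2}$$
*Moreover, $T$ is $1$-cocoercive if and only if $R$ is single-valued and nonexpansive.*

*Proof.* For $e=u-v-2g$, expansion gives
$$4\langle g,w-v\rangle+\|w-u\|^2=\|u-v\|^2+\|w-v-e\|^2-\|e\|^2$$
and
$$4\big(\langle g,u-v\rangle-\|g\|^2\big)=\|u-v\|^2-\|e\|^2.\tag{2.3}$$
Minimizing the first identity over $w\in K$ proves the first assertion, and (2.3) proves the second. $\square$

Exchanging $u$ and $v$ shows that (2.2) also holds with $d_K(u-e)$ in place of $d_K(v+e)$.

## 3. Main results

We begin with a regularity lemma and a construction that stretches a single gap.

**Lemma 3.1.** *Let $K$ be wedged. Then every PRM mapping $T$ on $K$ is single-valued and locally Lipschitz, with neighborhoods and constants independent of $T$. The mapping $R=I-2T$ is nonexpansive near each interior point of $K$.*

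*Proof.* Fix $z\in K$, and take $q,\delta$ from Definition 2.1(ii). Let $u,v\in K$ be within $\delta$ of $z$, with $\|u-v\|\le\delta^2/2$, and let $0\ne g\in T(u)-T(v)$. Exchanging $u$ and $v$ and replacing $g$ by $-g$ if necessary, we may assume $\langle g,q\rangle\le0$. Taking $w=u+t(q-\delta g/\|g\|)$ in (2.1), we obtain
$$\|g\|\,(t\delta-\|u-v\|)\le\tfrac14t^2(\|q\|+\delta)^2,\qquad0\le t\le\delta.$$
If $u=v$, this fails for small $t>0$, so $T$ is single-valued. Otherwise the choice $t=2\|u-v\|/\delta$ gives $\|g\|\le(1+\|q\|/\delta)^2\|u-v\|$.

Consequently $v+Ru-Rv\in K$ when $u,v$ are close to a given interior point. The last assertion now follows from (2.2). $\square$

For a gap $(u,v)$, put
$$\lambda(x)=\|x-u\|+\|x-v\|-\ell.\tag{3.1}$$
The compact sets $K\cap\{\lambda\le t\}$ decrease to $\{u,v\}$ as $t\downarrow0$. Hence, for small $t>0$, the set $K\cap\{\lambda<t\}$ is a disjoint union of sets $A_t\ni u$ and $B_t\ni v$ whose diameters tend to zero with $t$. For $x\in A_t$ and $y\in B_t$, write
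$$L=L(x,y)=\ell+t-\|x-u\|-\|y-v\|.$$
Thus $L\to\ell$ uniformly as $t\to0$.

**Lemma 3.2.** *Let $t>0$ be small, and let $\omega$ be a unit vector such that*
$$2tL\le\min\{d_K(y+L\omega),\,d_K(x-L\omega)\}^2,\qquad\forall x\in A_t,\ y\in B_t.\tag{3.2}$$
*Then there is a single-valued Lipschitz PRM mapping $T$ on $K$ for which $R=I-2T$ satisfies $Ru-Rv=(\ell+t)\omega$.*

*Proof.* Define $Rx=\psi(x)\omega$, where
$$\psi(x)=\begin{cases}\ell+t-\|x-u\|,&x\in A_t,\\ \|x-v\|,&x\in K\setminus A_t.\end{cases}$$
The function $\psi$ is $1$-Lipschitz on $K\setminus A_t$. It is also $1$-Lipschitz on $K\setminus B_t$, where it equals the maximum of the two displayed expressions. So (2.2) needs to be checked only for a pair $x\in A_t$, $y\in B_t$, taken in either order.

For such a pair, $0<\psi(x)-\psi(y)=L\le\|x-y\|+t$. Hence $L^2-\|x-y\|^2\le2tL$, and (3.2) gives both required inequalities. Since $A_t$ and $B_t$ are a positive distance apart, $R$ is Lipschitz. $\square$

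**Theorem 3.1.** *Let $K\subset\mathbb R^n$ be uniformly prox-regular or wedged. The following are equivalent:*

(a) *$\kappa(K)=1$, that is, every $\mu$-PRM mapping on $K$ is $\frac1{4\mu}$-cocoercive;*

(b) *every $\mu$-PRM mapping on $K$ extends to a $\mu$-PRM mapping on $\mathbb R^n$;*

(c) *$K$ is wedged and has the reflection property.*

*If $K$ is not wedged, then $\kappa(K)=0$. If the reflection property fails, then* (a) *fails for a single-valued Lipschitz mapping.*

*Proof.* By Lemma 2.3, the PRM mappings on $\mathbb R^n$ are exactly those for which $R$ is nonexpansive. Thus (a) and (b) are equivalent by Kirszbraun's theorem.

Suppose that $K$ is uniformly $r$-prox-regular and not wedged. By Lemma 2.1 there are $z\in K$ and a unit vector $\xi$ with $|\langle\xi,x-z\rangle|\le\frac1{2r}\|x-z\|^2$ on $K$. Fix a real number $0<\varepsilon\le r/3$. For $x,w\in K$,
$$2\varepsilon|\langle\xi,x-w\rangle|\le\tfrac13\big(\|x-z\|^2+\|w-z\|^2\big)\le\|x-z\|^2+\|x-w\|^2.$$
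It follows that
$$\varepsilon^2\le\|x-z\|^2+d_K(x\pm\varepsilon\xi)^2,\qquad\forall x\in K.$$
In particular, $d_K(z\pm\varepsilon\xi)\ge\varepsilon$. Hence (2.2) holds for the mapping given by $R(z)=\{0,\varepsilon\xi\}$ and $R(x)=\{0\}$ for $x\ne z$. The corresponding $T$ is PRM and is not single-valued, so $\kappa(K)=0$.

Next suppose that $v+\ell\omega$ and $u-\ell\omega$ both lie outside $K$ for some gap $(u,v)$. As $t\to0$, the left side of (3.2) tends uniformly to zero, and the right side tends uniformly to a positive number. Lemma 3.2 then gives a Lipschitz PRM mapping with $\|Ru-Rv\|>\|u-v\|$. We have proved that (a) implies (c), together with the last two assertions.

Finally assume (c), and let $T$ be PRM. By Lemma 3.1, $R$ is single-valued and locally Lipschitz. Let $(u,v)$ be a gap with $e=Ru-Rv\ne0$. The reflection property for $\omega=e/\|e\|$ gives
$$\min\{d_K(v+e),d_K(u-e)\}\le\big|\|e\|-\ell\big|.$$
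By (2.2), $\|e\|^2\le\ell^2+(\|e\|-\ell)^2$, that is, $\|e\|\le\ell$. Thus $R$ stretches no gap.

We now prove $\|Ru-Rv\|\le\|u-v\|$ for arbitrary distinct $u,v\in K$. By continuity we may assume that both points are interior. By Fubini's theorem, after an arbitrarily small translation we may also assume that $[u,v]\cap\partial K$ has length zero.

Extend $R$ from $K\cap[u,v]$ to $[u,v]$ affinely across each gap. The extension is Lipschitz. Its derivative with respect to arc length has norm at most $1$ on the gaps and, by Lemma 3.1, almost everywhere on $[u,v]\cap\operatorname{int}K$. Integration shows that $R$ is nonexpansive, and (a) follows. $\square$

**Corollary 3.1.** *Let $K$ be a convex subset of a real Hilbert space, and let $P_V$ be the orthogonal projection onto the closed span $V$ of $K-K$. If $T$ is $\mu$-PRM on $K$, then $P_VT$ is single-valued and $\frac1{4\mu}$-cocoercive.*

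*Proof.* We may assume $V\ne\{0\}$. Let $g\in T(u)-T(v)$. Take a polytope $Q\subset K$ of positive dimension containing $u$ and $v$, and let $E$ be the span of $Q-Q$. In its affine hull, $Q$ is wedged and has no gaps, and $P_ET$ is $\mu$-PRM on $Q$. Theorem 3.1 gives $\|P_Eg\|^2\le4\mu\langle g,u-v\rangle$. It remains to take the supremum over $Q$. $\square$

The next theorem concerns the loss in the constant.

**Theorem 3.2.** *Let $K\subset\mathbb R^n$, $n\ge2$, be a $C^1$ domain. Then*
$$\kappa(K)\le1-\tau(K)^2.\tag{3.3}$$
*If $K$ is also compact and connected, then $\kappa(K)>0$ if and only if $\tau(K)<1$.*

*Proof.* Let $(u,v)$ be a gap, let $h\perp u-v$ be a unit vector, and suppose
$$0<\sigma<\min\{\langle h,\xi_u\rangle,-\langle h,\xi_v\rangle\}.$$
For small $\varepsilon>0$, put
$$\nu=(u-v)/\ell,\qquad\omega=\sqrt{1-\varepsilon^2}\,\nu+\varepsilon h,\qquad t=\tfrac12\sigma^2\varepsilon^2\ell.$$
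We verify (3.2). All error terms below are uniform in $x\in A_t$ and $y\in B_t$.

Put $a=\|x-u\|$ and $x'=u-a\nu\in[u,v]$. Since $\|x-v\|\ge\ell+\langle x-u,\nu\rangle$ and $\lambda(x)<t$,
$$\|x-x'\|^2=2a\big(a+\langle x-u,\nu\rangle\big)\le2at=o(\varepsilon^2).$$
Similarly, $y=y'+o(\varepsilon)$, where $y'=v+\|y-v\|\nu$. Since $x'-y'=(L-t)\nu$, we obtain
$$y+L\omega=x'+\varepsilon\ell h+o(\varepsilon),\qquad x-L\omega=y'-\varepsilon\ell h+o(\varepsilon).$$

The defining function $s$ of $K$ is nonnegative on $[u,v]$. Hence
$$s(y+L\omega)\ge\varepsilon\ell\langle\nabla s(u),h\rangle-o(\varepsilon).$$
Near $u$ we have $s\le(\|\nabla s(u)\|+o(1))\,d_K$. This, and the same argument at $v$, give
$$d_K(y+L\omega)\ge\varepsilon\ell\langle h,\xi_u\rangle-o(\varepsilon),\qquad d_K(x-L\omega)\ge-\varepsilon\ell\langle h,\xi_v\rangle-o(\varepsilon).$$
Since $2tL=\sigma^2\varepsilon^2\ell^2(1+o(1))$, condition (3.2) holds for small $\varepsilon$.

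For the mapping of Lemma 3.2 we have $g=Tu-Tv=-\frac12\varepsilon\ell h+o(\varepsilon)$. By (2.3),
$$\frac{\langle g,u-v\rangle}{\|g\|^2}=1-\frac{(\ell+t)^2-\ell^2}{4\|g\|^2}\longrightarrow1-\sigma^2.$$
This proves (3.3).

Now let $K$ be compact and connected, with $\tau(K)<1$. By Lemma 3.1 and a finite covering, there is $M$ such that $\|Tu-Tv\|\le M$ for all PRM mappings $T$ and all $u,v\in K$. We claim that, for some $c>0$, every PRM mapping satisfies
$$\langle Tu-Tv,u-v\rangle\ge c\|Tu-Tv\|^2\tag{3.4}$$
whenever $(u,v)$ is a gap or $\|u-v\|<c$.

Otherwise, for each $k$ there are $T_k,u_k,v_k$ violating this statement with $c=1/k$. Put $g_k=T_ku_k-T_kv_k\ne0$. Passing to a subsequence, assume that $u_k\to u$, $v_k\to v$ and $-g_k/\|g_k\|\to h$. Since
$$0\le\langle g_k,u_k-v_k\rangle<\|g_k\|^2/k\le M\|g_k\|/k,$$
we have $h\perp u-v$.

Suppose that $u$ is interior, or that $u\in\partial K$ and $\xi_u\ne h$. Let $q$ be the unit vector in the direction of $h$ or $h-\xi_u$, respectively. Then $\langle h,q\rangle>0$, and for each sufficiently small $\theta>0$ the point $w=u_k+\theta\|g_k\|q$ belongs to $K$ for all large $k$. Inserting it in (2.1), dividing by $\|g_k\|^2$ and letting $k\to\infty$, we get
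$$0\le-\theta\langle h,q\rangle+\theta^2/4.$$
This is false for small $\theta$. Thus $\xi_u=h$ and, symmetrically, $\xi_v=-h$.

In particular $u\ne v$, so $(u_k,v_k)$ is a gap for large $k$. Using the normalized projections of $h$ onto $(u_k-v_k)^\perp$ in Definition 2.3(ii), we find $\tau(K)=1$. This contradiction proves the claim.

Inequality (3.4) says that $I-2cT$ does not stretch the pair $(u,v)$. Any segment with ends in $K$ can be divided, at finitely many points of $K$, into gaps and pieces shorter than $c$. The triangle inequality therefore gives (3.4) for all pairs, and $\kappa(K)>0$. $\square$

By (3.3), $\kappa(K)=1$ forces $\tau(K)=0$. This condition is very restrictive.

**Theorem 3.3.** *Let $K\subset\mathbb R^n$ be a $C^1$ domain with $\kappa(K)=1$ or, more generally, with $\tau(K)=0$.*

(i) *If $n\ge3$, then $K$ is obtained from a closed convex set by removing a (possibly empty) family of disjoint open Euclidean balls.*

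(ii) *If $n=2$, then every bounded component of $\mathbb R^2\setminus K$ is the interior of a convex body of constant width.*

*Proof.* The hypothesis $\tau(K)=0$ says that
$$\langle h,\xi_x\rangle\langle h,\xi_y\rangle\ge0\quad\text{for every gap }(x,y)\text{ and every }h\perp x-y.\tag{3.5}$$
Call a gap $(u,v)$ *transversal* if $\langle\xi_u,v-u\rangle>0$ and $\langle\xi_v,u-v\rangle>0$. In that case $u$ and $v$ have connected open neighborhoods $X$ and $Y$ in $\partial K$ such that every pair in $X\times Y$ is a gap.

(i) Let $B$ be an open ball disjoint from $K$, with center $o$ and radius $\rho$, whose boundary contains two distinct points $u,v\in K$. Then $o=u+\rho\xi_u=v+\rho\xi_v$, and $(u,v)$ is a transversal gap. Choose $X,Y$ as above. We show that they lie in $\partial B$.

Let $\Lambda_x=x+\mathbb R\xi_x$ be the normal line at $x$. By (3.5), for $x\in X$ and $y\in Y$ the projections of $\xi_x$ and $\xi_y$ onto $(x-y)^\perp$ are linearly dependent. Thus $\Lambda_x$ and $\Lambda_y$ are coplanar, and they meet in projective space. Every point near $u$ lies on the normal line through a nearest boundary point, so the lines $\Lambda_x$, $x\in X$, cover a neighborhood of $u$. Likewise the lines $\Lambda_y$, $y\in Y$, cover a neighborhood of $v$.

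Suppose that distinct lines $\Lambda_y$ were always skew. All the $\Lambda_x$ would lie in the three-dimensional span of two of them, so $n=3$. Choose three of the $\Lambda_y$ and a quadric surface containing them. Each $\Lambda_x$ meets this quadric in three distinct points and therefore lies in it. This is impossible, since the $\Lambda_x$ cover an open set.

Hence two distinct lines $\Lambda_y$ meet at a projective point $p$. Every $\Lambda_x$ either lies in their plane or passes through $p$, so those passing through $p$ are not all coplanar. A line meeting all of them must contain $p$. Thus every $\Lambda_y$ contains $p$ and, by the same argument, so does every $\Lambda_x$.

If $p$ is at infinity, the normals are constant on $X$ and on $Y$, and they are opposite by transversality. A gap in $X\times Y$ not parallel to them violates (3.5). So $p\in\mathbb R^n$, and $X,Y$ are open pieces of spheres centered at $p$, with radii $r_1,r_2>0$. Write
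$$\xi_x=\epsilon_1(p-x)/r_1,\qquad\xi_y=\epsilon_2(p-y)/r_2,\qquad\epsilon_1,\epsilon_2\in\{-1,1\}.$$
Applying (3.5) to a gap whose line misses $p$ gives $\epsilon_1=\epsilon_2$. By transversality, both $\epsilon_1\langle p-u,v-u\rangle$ and $\epsilon_1\langle p-v,u-v\rangle$ are positive. Their sum is $\epsilon_1\ell^2$, so $\epsilon_1=1$.

Since $X$ and $Y$ miss $B$, we have $r_1,r_2\ge\rho$. On the other hand,
$$p-o=(r_1-\rho)\xi_u=(r_2-\rho)\xi_v,\qquad\xi_u\ne\xi_v.$$
Hence $p=o$ and $r_1=r_2=\rho$, as asserted.

The argument applies to any two points of $K\cap\partial B$. This set is therefore open and closed in $\partial B$, so $B$ is a component of $\mathbb R^n\setminus K$.

Now let $U$ be any component of $\mathbb R^n\setminus K$. If $\mathbb R^n\setminus U$ is not convex, Lemma 2.2(ii) provides such a ball $B\subset U$, and then $U=B$. Thus each component is a ball or has convex complement. Intersecting these convex complements proves (i).

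(ii) Let $U$ be a bounded component, and suppose that it is not convex. Since $U$ is polygonally connected, there is a triangle with two closed sides in $U$ whose third side meets $K$. Prolong the first two sides slightly beyond the third. We obtain a closed triangle $\Delta$ with two sides in $U$ and a point of $K$ in its interior.

Consider linear functions close to the height above the third side. They attain their maxima over $K\cap\Delta$ only in the interior of $\Delta$, and almost all of them have a unique maximizer. Fix one with a unique maximizer $z$. The part of $\Delta$ above the level of $z$ is convex, misses $K$ and contains the common vertex of the first two sides, so it lies in $U$.

Choose orthonormal coordinates with $z=0$ and $\xi_z=(0,1)$. Since $U$ is bounded, there is a gap $(z,v)$ with $v=(0,\ell)$.

For small $\alpha\ne0$, let $z_\alpha=(a_\alpha,b_\alpha)$ maximize the inner product with $(\sin\alpha,\cos\alpha)$ over $K\cap\Delta$. Then $z_\alpha\to z$ as $\alpha\to0$, and $\xi_{z_\alpha}=(\sin\alpha,\cos\alpha)$. Hence $z_\alpha\ne z$ and $b_\alpha<0$. Since $a_\alpha\sin\alpha+b_\alpha\cos\alpha\ge0$, the number $a_\alpha$ has the sign of $\alpha$.

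The segment from $z_\alpha$ to $v$ leaves $K$ transversally. Let $v_\alpha$ be its first point of return. The points $v_\alpha$ stay away from $z$, so $v_\alpha\to v$. The vector $h_\alpha=(\ell-b_\alpha,a_\alpha)$ is orthogonal to this segment, and $\langle h_\alpha,\xi_{z_\alpha}\rangle$ has the sign of $\alpha$. By (3.5),
$$\alpha\langle h_\alpha,\xi_{v_\alpha}\rangle\ge0.\tag{3.6}$$
Letting $\alpha\to0$ from both sides shows that $\xi_v$ is vertical, and hence $\xi_v=(0,-1)$. The gap $(z,v)$ is then transversal, so $v_\alpha=v$ for small $\alpha$. Now (3.6) reads $-\alpha a_\alpha\ge0$, a contradiction. Thus $U$ is convex.

Let $(u,v)$ be the chord of $U$ issuing from $u\in\partial U$ in the direction $\xi_u$. Turn it slightly about $u$ in both directions, together with a unit vector $h$ orthogonal to it. The factor $\langle h,\xi_u\rangle$ in (3.5) changes sign, and the other factor varies continuously. Hence the original chord is also normal at $v$.

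The width of $U$ in the direction $(\cos\theta,\sin\theta)$ is a Lipschitz function of $\theta$. For almost every $\theta$ the two support points are unique, and the derivative of the width is the inner product of their difference with $(-\sin\theta,\cos\theta)$. We have just shown that this vanishes, so the width is constant. $\square$

Conversely, all these holes are admissible when they are well separated.

**Theorem 3.4.** *Let $n\ge2$, and let $C\subset\mathbb R^n$ be closed and convex with nonempty interior. Let $U_1,\dots,U_m\subset C$ be disjoint open balls or, if $n=2$, disjoint interiors of convex bodies of constant width. Put $K=C\setminus\bigcup_iU_i$. If, for each $i$, every point at distance at most $\operatorname{diam}U_i$ from $U_i$ belongs to $K\cup U_i$, then $\kappa(K)=1$.*

*Proof.* The set $K$ is wedged by Lemma 2.1, so by Theorem 3.1 it suffices to verify the reflection property. Every gap $(u,v)$ is a chord of some $U_i$. Suppose that $p=v+\ell\omega$ and $q=u-\ell\omega$ both lie outside $K$. By the separation hypothesis, both lie in $U_i$. By convexity they are not on the line through $u$ and $v$, so they lie on opposite sides of it in a plane. The section $W$ of $\overline{U_i}$ by this plane has constant width, say $D$.

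In the part of $W$ on the side of $p$, choose a point $p^*$ farthest from $v$. Since $p$ is interior, $\|p^*-v\|>\ell$, and so $p^*\notin[u,v]$. The line through $p^*$ orthogonal to $p^*-v$ supports $W$ locally, and hence globally. By Lemma 2.2(iv), $\|p^*-v\|=D$. In the same way we find $q^*\in W$, strictly on the other side, with $\|q^*-u\|=D$.

The segments $[p^*,q^*]$ and $[u,v]$ cross. The triangle inequality at their common point gives
$$2D=\|p^*-v\|+\|q^*-u\|<\|p^*-q^*\|+\|u-v\|\le2D,$$
a contradiction. $\square$

The equality $\kappa(K)=0$ only excludes a constant valid for all mappings. Under a condition somewhat stronger than $\tau(K)=1$, one mapping excludes every constant.

**Theorem 3.5.** *Let $K\subset\mathbb R^n$ be compact, let $(u,v)$ be a gap, and let $h\perp u-v$ be a unit vector. Suppose that $\langle h,x-u\rangle\le0$ for $x\in K$ near $u$, and that $\langle h,x-v\rangle\ge0$ for $x\in K$ near $v$. Then, for each $\mu>0$, there is a Lipschitz $\mu$-PRM mapping $T:K\to\mathbb R^n$ with $Tu\ne Tv$ and $\langle Tu-Tv,u-v\rangle=0$.*

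*Proof.* With $\lambda$ as in (3.1), the function $\lambda^2$ is convex and $C^1$, and its gradient $G$ vanishes on $[u,v]$. Away from $u$ and $v$, its Hessian is $2\nabla\lambda\otimes\nabla\lambda+2\lambda\nabla^2\lambda$. This is positive definite off $[u,v]$. Its norm is at most $16$, because $\lambda(x)\le2\min\{\|x-u\|,\|x-v\|\}$.

Put $m=\langle Gx-Gy,x-y\rangle$. Lemma 2.2(iii) gives $\|Gx-Gy\|^2\le16m$, and therefore
$$\langle Gx-Gy,w-y\rangle\ge\tfrac12m-8\|w-x\|^2.\tag{3.7}$$

Choose $0<\eta<\ell/4$ so that the two assumed inequalities hold within distance $2\eta$ of $u$ and $v$, respectively. Let $O_u,O_v$ be the open balls of radius $\eta$ about these points. Take a Lipschitz function $\chi$ equal to $1$ on $O_u$ and to $0$ on $O_v$. We claim that, for small $\varepsilon>0$,
$$\varepsilon\big(\chi(x)-\chi(y)\big)\langle h,w-y\rangle\le\tfrac12m+\|w-x\|^2,\qquad\forall x,y,w\in K.\tag{3.8}$$

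Suppose first that $x$ or $y$ lies in the compact set $K\setminus(O_u\cup O_v)$. The Hessian is uniformly positive definite near this set, and $K$ is bounded. Integration along $[x,y]$ gives $m\ge c\|x-y\|^2$ with a fixed $c>0$. The left side of (3.8) is at most a constant times $\varepsilon\|x-y\|(\|x-y\|+\|w-x\|)$, so (3.8) holds for small $\varepsilon$.

If $x$ and $y$ lie in the same ball, the left side vanishes. If they lie in different balls and $\|w-x\|<\eta$, it is nonpositive by the hypothesis on $h$. In the remaining case it is at most $\varepsilon\operatorname{diam}K\le\eta^2\le\|w-x\|^2$. This proves (3.8).

By (3.7) and (3.8), $G-\varepsilon\chi h$ is $9$-PRM. Hence $T=\frac\mu9(G-\varepsilon\chi h)$ is $\mu$-PRM, and $Tu-Tv=-\frac{\mu\varepsilon}9h$. $\square$

**Some special cases.** The sets below are all uniformly prox-regular.

I. For the shell $K=\{1\le\|x\|\le b\}$, with $n\ge2$ and $b>1$, we have $\kappa(K)=1$ exactly when $b\ge3$. Sufficiency is Theorem 3.4. If $b<3$, the reflection property fails for $\|v\|=1$, $u=-v$ and $\omega=v$.

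II. Remove from a closed ball a nonspherical open ellipsoid whose closure lies in its interior. Then $\kappa(K)<1$ by Theorem 3.3. Also $\tau(K)<1$, since otherwise one hyperplane would support the ellipsoid from both sides. Hence $0<\kappa(K)<1$.

III. A solid torus of revolution in $\mathbb R^3$ has $\kappa(K)=0$. Indeed, an inner common tangent of two opposite meridian discs gives $\tau(K)=1$.

IV. Join two disjoint closed discs in the plane by a smoothly attached band that avoids one of their inner common tangent segments. Theorem 3.5 applies to the resulting smooth simply connected domain.

**Remark 3.1.** On the sets described in Theorem 3.1(c), the mixed monotonicity hypothesis of [5] forces $u\mapsto N(A(u),B(u))$ to be the restriction of a single-valued $\frac1{4\mu}$-cocoercive operator on $\mathbb R^n$. On every other uniformly prox-regular subset of $\mathbb R^n$, the hypothesis is strictly weaker. We have not determined the value of $\kappa(K)$ when it lies strictly between $0$ and $1$, and our results on nonconvex sets are confined to finite dimensions.
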